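\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\WV}{\textsc{Winner Verification}}
\newcommand{\CW}{\textsc{Candidate Winner}}
\newcommand{\VCM}{\textsc{Vertex Cover Member}}

\title{One Construction for Winner Verification and Candidate Winner under the Chamberlin-Courant and Monroe Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chamberlin-Courant and Monroe rules elect the committees that minimize the misrepresentation of the voters. Sonar, Dey and Misra classified two questions about these rules: deciding whether a given committee is optimal is coNP-complete, and deciding whether a given candidate belongs to some optimal committee is $\Theta_2^P$-complete. The classification covers both rules with approval, $\ell_1$ Borda and $\ell_\infty$ Borda misrepresentation, which makes twelve cases.

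We give a short proof of all twelve. Every hardness result comes from the same election, built from a graph and analyzed by one counting argument. The only hardness results we assume are those for \textsc{Independent Set} and for \VCM, from which the original proof also starts.
\end{abstract}

\section{Introduction}

In a multiwinner election, the preferences of many voters are used to choose a committee of a prescribed size. When the aim is proportional representation, two standard choices are the rules of \citet{CC83} and \citet{M95}. Both assign each voter to a committee member and minimize the resulting misrepresentation. The Monroe rule also requires the members to represent equally many voters, up to rounding.

Finding an optimal committee is NP-hard for both rules \citep{PRZ08,LB11,BSU13}. \citet{BFKNST17} showed that, for Chamberlin-Courant with rankings, membership of a candidate in an optimal committee is NP-hard and coNP-hard. \citet{SDM20} then gave the exact complexity of this problem, called \CW, and of \WV, which asks whether a given committee is optimal. Their paper writes out three of its twelve hardness results, using three different constructions. One of the three rests on a lemma whose proof is omitted, and the other nine cases are sketched or deferred.\footnote{We refer to the arXiv version throughout. We also recall that the 2021 journal version of \citet{BFKNST17} treats $\Theta_2^P$-hardness for $\ell_1$ Borda Chamberlin-Courant; we have not consulted that version.} Later, \citet{CF21} showed that \WV{} for approval Chamberlin-Courant is coW[1]-hard with respect to the committee size.

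\paragraph{Our Contribution.}
We give a simpler and complete proof of the two main theorems of Sonar et al. From a graph we build one election in which, for both rules and all three measures of misrepresentation, the vertices in any optimal committee form a minimum vertex cover. Two features remove the need for separate constructions. First, voter number $j$ approves her top $jM$ candidates, for a large number $M$. Bounds on all three measures then follow from counting the voters who do not approve their representative. Second, our lower bound holds for arbitrary assignments, while our upper bound gives all members equally many voters. The same two bounds therefore serve both rules.

\emph{Winner Verification.} Given a vertex cover, we settle the parts of the rankings that the construction leaves free in favor of the corresponding committee. That committee is then optimal exactly when the cover is minimum.

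\emph{Candidate Winner.} We first modify the graph so that the distinguished vertex lies in all minimum covers or in none. The election then needs no gadget for that vertex, and we never have to compare the scores of two minimum covers.

\medskip
The statements we prove are the following.

\begin{theorem}[\citealp{SDM20}]\label{thm:wv}
Under each of the Chamberlin-Courant and Monroe rules, with approval, $\ell_1$ Borda or $\ell_\infty$ Borda misrepresentation, \WV{} is coNP-complete.
\end{theorem}

\begin{theorem}[\citealp{SDM20}]\label{thm:cw}
In each of the same six settings, \CW{} is $\Theta_2^P$-complete.
\end{theorem}

Several ingredients come from earlier work. Sonar et al.\ already reduce from \VCM, using edge voters, private filler candidates, and voters who compete for the seats that a cover leaves free. In their $\ell_\infty$ construction (their Theorem~5), the fallback candidate of these voters sits at increasing depths. \citet[Theorem~2]{BSU13} pad with candidates and voters to meet the Monroe condition, and adapt one NP-hardness reduction to all four Borda settings. Joining graphs and duplicating vertices are standard devices. What we add is a way of combining these ideas under which one analysis settles every case.

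\section{Preliminaries}

An election has a set $C$ of candidates and a set $V$ of voters. Each voter submits a strict ranking of $C$ or, in the approval setting, a set of approved candidates. Given $1\le k\le |C|$, a \emph{committee} is a set $W\subseteq C$ of size $k$. An \emph{assignment} to $W$ is a map $\Phi\colon V\to W$, and the \emph{load} of $c\in W$ is $|\Phi^{-1}(c)|$.

\paragraph{Misrepresentation for Rankings.}
The Borda \emph{dissatisfaction} of a voter $v$ is the number of candidates she ranks above $\Phi(v)$. The $\ell_1$ \emph{cost} of $\Phi$ is the sum of the dissatisfactions, and the $\ell_\infty$ \emph{cost} is their maximum.

\paragraph{Misrepresentation for Approval Ballots.}
The dissatisfaction of $v$ is $0$ if she approves $\Phi(v)$ and $1$ otherwise. The cost of $\Phi$ is the sum of the dissatisfactions.

\begin{definition}[Chamberlin-Courant and Monroe]
Under Chamberlin-Courant, every assignment is \emph{admissible}. Under Monroe, an assignment is admissible if every load is $\lfloor |V|/k\rfloor$ or $\lceil |V|/k\rceil$. The \emph{score} of a committee is the least cost of an admissible assignment to it. The committees of least score are \emph{optimal}.
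\end{definition}

For Chamberlin-Courant with rankings, Sonar et al.\ also require every load to be positive, which presupposes $k\le|V|$. Our proofs hold under either convention. The hardness proofs use only that an assignment with equal positive loads is admissible.

An instance of \WV{} consists of an election and a committee, and asks whether the committee is optimal. An instance of \CW{} consists of an election, a size $k$ and a candidate $c$, and asks whether some optimal committee contains $c$.

\paragraph{The Class $\Theta_2^P$ and Two Graph Problems.}
The class $\Theta_2^P=P^{NP}_{\parallel}$ consists of the problems decidable in polynomial time with one round of parallel queries to an NP oracle. A \emph{vertex cover} of a graph is a set of vertices meeting every edge, that is, the complement of an independent set. A cover is \emph{minimum} if it has the least possible size. We use two known results, both for polynomial-time many-one reductions.
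\begin{itemize}
\item \textsc{Independent Set} is NP-complete \citep{GJ79}: given a graph $H$ and $1\le r\le |V(H)|$, does $H$ have an independent set of size $r$?
\item \VCM{} is $\Theta_2^P$-complete \citep{HSV05}: given a graph $H$ and a vertex $w$, does some minimum vertex cover of $H$ contain $w$?
\end{itemize}
From now on, fix any one of the six settings.

\section{Winner Verification Problems}\label{sec:wv}

We begin with membership. The score of a committee is computable in polynomial time by network flow \citep[see][]{BSU13}. Each voter sends one unit to the members of the committee, at a price equal to her dissatisfaction, and each member must receive an amount within the permitted range of loads. Integral flows are exactly the admissible assignments. For approval and $\ell_1$ we take a flow of minimum cost. For $\ell_\infty$ we find the least $r$ for which the arcs of price at most $r$ support a flow. A committee of smaller score therefore certifies a \textsc{No}-instance, and the problem is in coNP. To obtain Theorem~\ref{thm:wv}, it remains to prove hardness.

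\begin{theorem}\label{thm:wvhard}
\WV{} is coNP-hard in each of the six settings.
\end{theorem}

We describe the election and prove two lemmas about it, which Section~\ref{sec:cw} will reuse.

\paragraph{The Election $\EE(G)$.}
Let $G=(U,E)$ be a graph with $n\ge1$ vertices and $m$ edges, and let $\tau$ be the size of its minimum vertex covers. Introduce new candidates $d_1,\dots,d_n$ and put
\[
K=U\cup\{d_1,\dots,d_n\},\qquad N=n+2m,\qquad M=2n^2N .
\]
The committee size is $n$. The voters are $1,\dots,nN$, and voter $j$ has a set $A_j\subseteq K$, as follows.
\begin{itemize}
\item \textbf{Block 1:} For $j=1,\dots,n$, let $A_j=\{d_j\}$.
\item \textbf{Block 2:} For each edge $\{u,v\}$, there are two voters with $A_j=\{u,v\}$.
\item \textbf{Block 3:} The remaining $(n-1)N$ voters have $A_j=K$.
\end{itemize}
The candidates are the elements of $K$ and of new, pairwise disjoint \emph{filler} sets $Z_1,\dots,Z_{nN}$, where $|Z_j|=jM-|A_j|$. We say that voter $j$ \emph{likes} the $jM$ candidates in $A_j\cup Z_j$. In the approval setting she approves exactly these. In the Borda settings her ranking consists of four segments,
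\[
A_j\;\succ\;Z_j\;\succ\;K\setminus A_j\;\succ\;\text{all other fillers}.
\]
Unless we say otherwise, the order within each segment is arbitrary. There are at most $2n+(nN)^2M$ candidates, so the election can be built in polynomial time.

Call a voter \emph{unhappy} under an assignment if she does not like her representative. For integers $t\ge0$, define
\[
f(t)=\begin{cases}
t & \text{for approval ballots},\\
M(1+2+\dots+t) & \text{for $\ell_1$ Borda},\\
Mt & \text{for $\ell_\infty$ Borda}.
\end{cases}
\]
This function is strictly increasing, and in the Borda settings $f(t+1)\ge f(t)+M$.

\begin{lemma}\label{lem:upper}
Let $X$ be a vertex cover of $G$ of size $s$, and let $W_X=X\cup\{d_{s+1},\dots,d_n\}$.
\begin{enumerate}
\item[(a)] The committee $W_X$ has score less than $f(s+1)$.
\item[(b)] Given $X$, we can order the segments in polynomial time so that $W_X$ has score at most $f(s)$.
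\end{enumerate}
\end{lemma}

\begin{proof}
In Block~1, assign voter $j$ to any member of $X$ if $j\le s$, and to $d_j$ otherwise. In Block~2, assign each voter to an endpoint of her edge that lies in $X$. Only $N$ voters have been assigned so far, so we can distribute Block~3 to make all $n$ loads equal to $N$. This assignment is admissible, and its unhappy voters are exactly $1,\dots,s$. For approval ballots its cost is $s$, which proves both claims.

For rankings, let $\varepsilon_j$ be the number of candidates that precede the representative of voter $j$ within its segment. That segment is $K\setminus A_j$ for $j\le s$ and $A_j$ for $j>s$. So her dissatisfaction is $jM+\varepsilon_j$ for $j\le s$ and $\varepsilon_j$ for $j>s$, and the cost is at most $f(s)+\sum_j\varepsilon_j$. Each of the $nN$ numbers $\varepsilon_j$ is less than $|K|=2n$, so their sum is less than $M$. This gives (a). For (b), let every voter rank her representative first within its segment, so that every $\varepsilon_j$ is zero.
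\end{proof}

\begin{lemma}\label{lem:lower}
Every committee $W$ has score at least $f(\tau)$. If $W\cap U$ is not a minimum vertex cover of $G$, then $W$ has score at least $f(\tau+1)$.
\end{lemma}

\begin{proof}
Take any assignment to $W$, and let $t$ be the number of unhappy voters. Its cost is at least $f(t)$. For approval ballots this holds by definition. For rankings, an unhappy voter $j$ has dissatisfaction at least $jM$, and $t$ distinct positive indices have sum at least $1+\dots+t$ and maximum at least $t$.

Let $X=W\cap U$, and let $b$ be the number of edges with no endpoint in $X$. Adding one endpoint of each such edge to $X$ gives a cover, so $|X|+b\ge\tau$. The $n$ voters of Block~1 and the $2b$ voters of these edges like no member of $X$. Each of the other $n-|X|$ members of $W$ is some $d_i$ or a filler, so at most one of these voters likes it. Hence
\[
t\;\ge\;(n+2b)-(n-|X|)\;=\;|X|+2b\;\ge\;\tau+b .
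\]
Thus $t\ge\tau$, and $t=\tau$ forces $b=0$ and $|X|=\tau$.
\end{proof}

Applied to a minimum cover, Lemma~\ref{lem:upper}(a) shows that the optimal score is less than $f(\tau+1)$. Lemma~\ref{lem:lower} then gives the following, however the segments are ordered.

\begin{corollary}\label{cor:opt}
If $W$ is an optimal committee of $\EE(G)$, then $W\cap U$ is a minimum vertex cover of $G$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:wvhard}]
We reduce from the complement of \textsc{Independent Set}. Given $\langle H,r\rangle$, form $G$ by adding $r-1$ pairwise nonadjacent vertices, each adjacent to all of $H$. Then $X=V(H)$ is a vertex cover of $G$ whose complement has size $r-1$. Every independent set of $G$ lies within $H$ or within the new vertices. So $X$ is minimum if and only if $H$ has no independent set of size $r$. We output $\EE(G)$, ordered as in Lemma~\ref{lem:upper}(b), and the committee $W_X$.

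For the forward direction, let $X$ be minimum. Then $W_X$ has score at most $f(\tau)$, so it is optimal by Lemma~\ref{lem:lower}. For the reverse direction, let $W_X$ be optimal. Then $X=W_X\cap U$ is minimum by Corollary~\ref{cor:opt}.
\end{proof}

\section{Candidate Winner Problems}\label{sec:cw}

We again begin with membership, following Sonar et al. Every cost is an integer between $0$ and $|C||V|$. For each $r$ in this range, ask whether some committee has an admissible assignment of cost at most $r$, and whether some committee containing $c$ has one. These are NP queries and can all be made in parallel. The candidate $c$ lies in an optimal committee exactly when the two answers agree for every $r$. The problem is therefore in $\Theta_2^P$, and the next result completes the proof of Theorem~\ref{thm:cw}.

\begin{theorem}\label{thm:cwhard}
\CW{} is $\Theta_2^P$-hard in each of the six settings.
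\end{theorem}

\begin{proof}
Let $\langle H,w\rangle$ be an instance of \VCM. Form $G$ by taking two copies of every vertex other than $w$, and keeping $w$ as its own only copy. Two copies are adjacent exactly when their originals are. We output $\EE(G)$ with its committee size and the candidate $w$.

A set $Y$ covers $G$ if and only if the vertices of $H$ that have all their copies in $Y$ cover $H$. So a minimum cover of $G$ consists of all copies of the vertices of a cover $X$ of $H$ that minimizes
\[
2|X|-|X\cap\{w\}| .
\]
Minimizing this quantity means first minimizing $|X|$ and then, if possible, including $w$.

Hence, if $\langle H,w\rangle$ is a \textsc{Yes}-instance, every minimum cover of $G$ contains $w$, and by Corollary~\ref{cor:opt} so does every optimal committee. If it is a \textsc{No}-instance, no minimum cover of $G$ contains $w$, and by Corollary~\ref{cor:opt} no optimal committee does.
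\end{proof}

\section{Concluding Remarks}

We have obtained all twelve hardness results of Sonar et al.\ from one election and two bounds on its scores. The argument gives slightly more. In the proof of Theorem~\ref{thm:cwhard}, the candidate lies in all optimal committees or in none. So it is also $\Theta_2^P$-hard to decide whether a candidate lies in every optimal committee, or in the one selected by any fixed tie-breaking rule. Moreover, both hardness proofs apply to any restriction on loads that permits equal positive loads, and hence to the rules between Chamberlin-Courant and Monroe.

Our committee size grows with the graph, so the construction gives no hardness with respect to that parameter. It also says nothing about restricted domains, such as the single-peaked profiles that Sonar et al.\ discuss separately from their two theorems.

\end{document}
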